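# Newton-Based Stochastic Extremum Seeking with a Mixing Dither Reaches O(1/ω) Accuracy Only When Its Delayed Channels Are Synchronized

Claude

*Autonomous unpublished manuscript*

**Abstract.** This paper determines when a random dither of speed $\omega$ can give predictor-based Newton extremum seeking a residual error of order $1/\omega$. We consider quadratic maps with at least two inputs and known delays. The dither is any fixed, bounded, sign-symmetric and unbiased signal generated by a uniformly ergodic Markov process, with the usual product demodulation. Its channels may be dependent. If they reach the map more than a constant multiple of $1/\omega$ apart, the error is at least of order $\omega^{-1/2}$ in probability. The ultimate error of the loop then almost surely has a floor independent of $\omega$. Conversely, for any prescribed misalignment of order $1/\omega$, we construct a dither in the same class that gives local exponential convergence to an $O(1/\omega)$ residual, almost surely and for all time. Unless the dither is shifted to offset the delays, this accuracy is therefore attainable exactly when all delays are equal.

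## 1 Introduction

Extremum seeking control (ESC) locates the optimum of an unknown map by perturbing its input and demodulating its output. The Newton-based scheme of Ghaffari, Krstić and Nešić [2] also estimates the inverse Hessian, which makes the local convergence rate assignable. Liu and Krstić [3] developed its stochastic counterpart.

Input delays were compensated by predictor feedback for periodic dithers in [4], and quantitative bounds for distinct delays were obtained in [5]. Stochastic dithers were treated for output delays in [6] and for the multivariable gradient scheme in [7]. Silva, Pellanda and Oliveira [1] then proposed a stochastic Newton scheme with distinct input delays. Their Theorem 1 states a root-mean-square residual of order $1/\omega$, as for periodic dithers. It also states ultimate bounds on the input and output errors that hold with probability tending to one.

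The central limit theorem suggests the slower rate $\omega^{-1/2}$. It does not settle the matter, because a well-designed signal can have zero asymptotic variance. Prashanth et al. [8] cancel estimation errors by cycling deterministically through finite perturbation sets. Lauand and Meyn [9] retain randomness and use zig-zag probing, whose partial sums telescope, to remove the dominant variance term of a gradient estimate. The question is whether some random dither can cancel every fluctuation in the delayed Newton loop.

In this paper, we answer this question for quadratic maps and for the bounded, symmetric, unbiased and uniformly ergodic dithers defined in Section 2. The answer depends on the time skew between the channels at the map. With a skew of order $1/\omega$, all fluctuations can be cancelled, and the estimates stated in [1] hold locally with probability one. With a skew of larger order, no dither in the class improves on $\omega^{-1/2}$, and independent channels attain that rate on bounded time intervals. We know of no earlier lower bound covering all dither designs in such a class, or of an earlier separation of this kind between equal and distinct delays.

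The obstruction comes from the Hessian estimate. Curvature is observable only if the quadratic part of the output fluctuates. The fluctuation caused by one group of channels multiplies the demodulator of another, and distinct delays make the two factors almost independent. Both factors have spectral densities that are positive almost everywhere, so their product has power at zero frequency.

**Notation:** Single bars denote Euclidean or operator norms. The letters $c$ and $C$ without subscripts denote positive constants that may change from line to line. They never depend on $\omega$, the delays, the dither shifts or the initial condition. A solution is *global* if it exists for all $t\ge0$.

## 2 Multivariable Stochastic Extremum Seeking with a General Dither

### 2.1 System and Signals

Let $n\ge2$, let $D_1,\dots,D_n\ge0$ be known delays, and write $\theta^D(t)=(\theta_i(t-D_i))_{i\le n}$. The output is

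$$y=y^*+\tfrac12(\theta^D-\theta^*)^TH(\theta^D-\theta^*),\qquad H=H^T<0. \tag{1}$$

A *generator* consists of a stationary, time-homogeneous Markov process $\eta(u)$, $u\in\mathbb R$, with càdlàg paths in a Polish space, and bounded Borel functions $s_i,m_i,\nu_i$ of its state. We abbreviate $s_i(\eta(u))$ to $s_i(u)$, and likewise for $m_i$ and $\nu_i$. The generator does not depend on $\omega$. It is *admissible* if it has the following properties.

**(A1) Mixing.** For some $\gamma>0$ and every initial state, the law of $\eta$ after time $u$ is within $Ce^{-\gamma u}$ of the stationary law in total variation.

**(A2) Symmetry.** The processes $(s,m,\nu)$ and $(-s,-m,\nu)$ have the same law.

**(A3) No bias without delays.** With $N^0_{ii}=\nu_i$ and $N^0_{ij}=m_im_j$ for $i\ne j$,

$$\mathbb E\,m_is_j=\delta_{ij},\qquad \mathbb E\,N^0_{ij}=0,\qquad \mathbb E\,N^0_{ij}s_ks_l=\delta_{ik}\delta_{jl}+\delta_{il}\delta_{jk}.$$

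The standard example takes independent Brownian motions $\eta_i$ on the circle, with $s_i=\sin\eta_i$, $m_i=2s_i$ and $\nu_i=16(s_i^2-\frac12)$.

Fix an amplitude $a>0$. Unequal amplitudes can be absorbed into the generator. The designer may also choose shifts $b_i$, which may depend on $\omega$ and on the delays. With $\ell_i=\omega D_i+b_i$, the perturbation and demodulation signals are

$$\begin{aligned}S_i(t)&=a\,s_i(\omega t-b_i),& M_i(t)&=a^{-1}m_i(\omega t-\ell_i),\\ N_{ii}(t)&=a^{-2}\nu_i(\omega t-\ell_i),& N_{ij}(t)&=M_i(t)M_j(t)\quad(i\neq j).\end{aligned}\tag{2}$$

We call the $\ell_i$ *offsets* and define the *skew*

$$\sigma=\max_i\ell_i-\min_i\ell_i .$$

Without shifts, $\sigma=\omega(\max_iD_i-\min_iD_i)$.

### 2.2 Predictor Feedback and Error Variables

The controller is that of [1]. It sets $\theta=\hat\theta+S$, $G=My$ and $\hat H=Ny$, with

$$\dot{\hat\theta}=U,\qquad \dot U_i=-c_iU_i-c_ik_i\Big[(\Gamma G)_i+\int_{t-D_i}^tU_i\Big],\qquad \dot\Gamma=\omega_r\Gamma-\omega_r\Gamma\hat H\Gamma, \tag{3}$$

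where $c_i,k_i,\omega_r>0$. The initial history of $\hat\theta$ is continuously differentiable, with derivative $U$. Define

$$\tilde\theta=\hat\theta-\theta^*,\qquad \vartheta=\tilde\theta^D,\qquad \tilde\Gamma=\Gamma-H^{-1},\qquad x=(\tilde\theta,U,\tilde\Gamma).$$

The predictor integral equals $\tilde\theta_i-\vartheta_i$, an identity also used in [10]. Hence

$$(\Gamma G)_i=\vartheta_i-\tilde\theta_i-\frac{\dot{\tilde\theta}_i}{k_i}-\frac{\ddot{\tilde\theta}_i}{c_ik_i}. \tag{4}$$

When $\vartheta(t)=0$, the output equals $y_0(\omega t)$, where

$$y_0(u)=y^*+\frac{a^2}{2}\sum_{i,j}H_{ij}\,s_i(u-\ell_i)s_j(u-\ell_j). \tag{5}$$

## 3 Stability and Accuracy Analysis

The first theorem gives the lower bounds, and the second shows what can be attained.

**Theorem 1.** *Fix an admissible generator, the map (1), the amplitude and the gains. There is $C_0$ such that the following hold for every initial condition whenever $\omega\ge C_0$ and $\sigma\ge C_0$.*

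*(a) Let $t\ge0$ and $\omega^{-1/2}\le\Delta\le1/C_0$. With probability at least $\exp(-C_0\omega\Delta^2)$, the solution either fails to exist up to time $t+1$ or violates*

$$|\tilde\theta|\le\Delta,\qquad|\vartheta|\le\Delta,\qquad|\tilde\Gamma|\le1/C_0$$

*somewhere in $[t,t+1]$.*

*(b) The state error has an almost sure floor:*

$$\mathbb P\Big\{\text{the solution is global and }\limsup_{t\to\infty}\big(|\tilde\theta|+|\tilde\Gamma|\big)<1/C_0\Big\}=0.$$

*(c) If $y^*\ne0$ and $\Gamma(0)=\Gamma(0)^T<0$, then*

$$\mathbb P\Big\{\text{the solution is global and }\limsup_{t\to\infty}|y-y^*|<|y^*|/C_0\Big\}=0.$$

*For (c), $C_0$ can be chosen to depend only on the generator and $\omega_r$.*

**Theorem 2.** *Fix the map, the amplitude and any positive gains. In each case below there are $r,\lambda,C_0>0$, independent of $\omega$, the delays and the shifts, such that the conclusion holds whenever $|x(0)|\le r$ and the initial history satisfies $|\tilde\theta|,|U|\le r$.*

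*(a) For every $\bar\sigma>0$ there is an admissible generator with $|s_i|\le1$, depending only on $n$ and $\bar\sigma$, such that for $\sigma\le\bar\sigma$ and $\omega\ge C_0$, almost surely,*

$$|x(t)|\le C_0e^{-\lambda t}|x(0)|+C_0/\omega\qquad\text{for all }t\ge0. \tag{6}$$

*In particular,*

$$\limsup_{t\to\infty}|\theta-\theta^*|\le\sqrt n\,a+\frac{C_0}{\omega},\qquad \limsup_{t\to\infty}|y-y^*|\le n|H|\Big(a^2+\frac{C_0^2}{\omega^2}\Big). \tag{7}$$

*(b) Fix an admissible generator whose channel processes $(s_i,m_i,\nu_i)$ are independent. For every skew, every $T\ge0$ and $0<\Delta\le1/C_0$,*

$$\mathbb P\big\{|x(t)|\le C_0e^{-\lambda t}|x(0)|+\Delta\ \text{ on }[0,T]\big\}\ge1-C_0(1+T)e^{-\omega\Delta^2/C_0}.$$

Part (b) shows that the rate $\omega^{-1/2}$ and the exponent $\omega\Delta^2$ in Theorem 1(a) are optimal up to constants.

**Corollary 1.** *Let the offsets be given as functions of $\omega$. Some admissible generator achieves (6), for all large $\omega$ and all small initial errors, if and only if $\sigma$ stays bounded as $\omega\to\infty$. For fixed delays and no shifts, this means $D_1=\dots=D_n$. For a generator with independent channels, Theorem 1 holds with no condition on $\sigma$.*

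*Proof.* The equivalence follows from Theorems 1(b) and 2(a). If the channels are independent, changing the $b_i$ preserves the joint law of the signals (2), so $\sigma$ can be taken arbitrarily large. ∎

Sections 3.1 to 3.6 prove Theorem 1, and Sections 3.7 and 3.8 prove Theorem 2.

### 3.1 Mixing and Concentration Estimates

We use two consequences of (A1) and the Markov property.

**(M)** If a bounded number of intervals are separated by gaps of length at least $g$, the joint law of $\eta$ on them is within $Ce^{-\gamma g}$ of the product of its marginals in total variation.

**(R)** Let $E$ be an event determined by $\eta$ on a bounded interval, with $\mathbb P(E)\ge ce^{-\gamma\omega/2}$. For large $\omega$, arbitrarily late translates of $E$ occur almost surely.

To prove (R), take translates separated by gaps of length $\omega$. Given the earlier ones, each has conditional probability at least $ce^{-\gamma\omega/2}-Ce^{-\gamma\omega}>0$.

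Call a measurable, compactly supported function $w:\mathbb R\to[0,1]$ a *weight*.

**Lemma 1.** *Let $F(u)$ be a fixed bounded function of $\eta(u-\ell_1),\dots,\eta(u-\ell_n)$, and let $w$ be a weight with $\int w\le T$. Uniformly in the offsets and in $T,z>0$,*

$$\mathbb P\Big\{\Big|\int w\,(F-\mathbb EF)\Big|\ge z\Big\}\le2e^{-cz^2/T}, \tag{8}$$

$$\mathbb P\Big\{\sup_{0\le u\le T}\Big|\int_0^u(F-\mathbb EF)\Big|\ge z\Big\}\le Ce^{-cz^2/T}. \tag{9}$$

*In particular, the integral in (8) has variance at most $CT$.*

*Proof.* We use Paulin's inequality [11, Corollary 2.11 and Remark 2.12]. It concerns a Markov chain on a Polish space with finite mixing time $t_{\rm mix}$, and a function of finitely many states that changes by at most $d_j$ when the $j$th state is changed. Such a function deviates from its mean by $z$ or more with probability at most $2\exp(-2z^2/(9t_{\rm mix}\sum d_j^2))$.

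By (A1), this applies to the chain of path segments $\eta|_{[j,j+1]}$. We may take

$$d_j=2\sup|F|\,\sum_i\int_{[j,j+1]+\ell_i}w .$$

Since $d_j\le C$ and $\sum d_j\le CT$, we obtain (8).

For (9), write $[0,u]$, up to a null set, as a union of dyadic subintervals of $[0,T]$, at most one from each generation. Allow a deviation $z2^{-j/4}/10$ on each interval of generation $j\ge0$. These allowances sum to less than $z$. By (8), one of them is exceeded with probability at most $\sum_j2^{j+1}\exp(-c2^{j/2}z^2/T)$. This proves (9) for $z^2\ge T$, and the other case is trivial. ∎

### 3.2 Reduction to Separated Groups of Channels

The assertions of Theorem 1 weaken as $C_0$ increases. If one of them failed for every $C_0$, there would be a sequence of counterexamples with $\omega\to\infty$ and $\sigma\to\infty$. It therefore suffices to prove each assertion, with fixed constants, far enough along a subsequence of any such sequence. In Sections 3.2 to 3.6, limits, $o(1)$ and the word "eventually" refer to this subsequence.

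Choose the subsequence so that the order of the offsets is fixed and every difference $\ell_i-\ell_j$ converges in $[-\infty,\infty]$. The channels split into at least two groups $B_1,B_2,\dots$, with least offsets $\Lambda_1<\Lambda_2<\cdots$, such that

$$\Lambda_{p+1}-\Lambda_p\to\infty,\qquad \beta_i:=\ell_i-\Lambda_p\in[0,\bar\beta]\ \text{ converges for }i\in B_p .$$

By renumbering and stationarity, assume that $1\in B_1$, $2\in B_2$, $\ell_1=\Lambda_1=0$ and $\ell_2=\Lambda_2$.

We study two pairs of processes $(f,q)$. The first comes from the gradient estimate:

$$f_G(u)=m_1(u)y_0(u),\qquad q_G=Q_2-\mathbb EQ_2,$$

where

$$Q_2(u)=\frac{a^2}2\sum_{i,j\in B_2}H_{ij}s_i(u-\beta_i)s_j(u-\beta_j).$$

The second comes from the Hessian estimate:

$$f_H(u)=\nu_1(u)+\nu_2(u-\ell_2)+2m_1(u)m_2(u-\ell_2),\qquad q_H=2m_2 .$$

In both cases $q$ is centered. Bounded Borel functions of $\eta(u)$ are $L^2$-continuous in $u$, by stationarity and approximation with continuous functions. Hence $q$ converges in $L^2$ along the subsequence. Call the pair *nondegenerate* if $\lim\mathbb Eq^2>0$. The second pair is always nondegenerate, by (A3).

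### 3.3 A Fluctuation That the Generator Cannot Cancel

For an open interval $I$, let $\mathcal F_I$ be the $\sigma$-field generated by $\eta$ outside $I$. Given a weight $w$, put

$$I^+=\bigcup_i(I+\ell_i),\qquad X_I=\int_{I^+}w\,(f-\mathbb Ef).$$

The value $f(u)$ reads $\eta$ inside $I$ only if $u\in I^+$.

**Lemma 2.** *For a nondegenerate pair there are $L,c>0$ such that, eventually,*

$$\mathbb E\operatorname{Var}(X_I\mid\mathcal F_I)\ge c$$

*for every weight $w$ and every interval $I$ of length $L$ on which $w=1$.*

*Proof.* We correlate $X_I$ with

$$Y=\int_Iv(u)\,du,\qquad v(u)=m_1(u)\,q(u-\Lambda_2).$$

The constants in this proof do not depend on $L\ge1$, and $o(1)$ is taken with $L$ fixed.

*Step 1: the spectra overlap.* Let $R_m$ and $R_q$ be the autocovariances of $m_1$ and $q$, and let $R_q^\infty=\lim R_q$. These functions are continuous and, by (M), bounded by $Ce^{-\gamma|u|}$. The Fourier transforms of $R_m$ and $R_q^\infty$ are therefore real analytic. They are also nonnegative and not identically zero, so both are positive almost everywhere.

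Parseval's identity gives $\int R_mR_q^\infty>0$. By dominated convergence, there is $\alpha>0$ such that eventually

$$\int_I\!\int_I(R_mR_q)(u-u')\,du\,du'\ge\alpha L-C. \tag{10}$$

*Step 2: contributions from the first group.* Let $u\in I$ and $u'\in I+\ell_i$ with $i\in B_1$. The product $f(u')v(u)$ reads $\eta$ only in the windows $I+[-\bar\beta,\bar\beta]-\Lambda_p$, one for each group. By (M), we may treat these windows as independent, at a uniform cost $o(1)$.

For $f_G$, expand $y_0$ by (5). A term $s_js_l$ with $j$ and $l$ in different groups makes the product odd in some window $p\ge2$, so it contributes zero by (A2). A term with no index in $B_2$ contributes zero because $\mathbb Eq=0$. Only the terms of $Q_2$ remain.

For $f_H$, the terms $\nu_1$ and $\nu_2$ contribute zero because $\mathbb Eq=0$ and $\mathbb Em_1=0$, respectively. In both cases,

$$\mathbb E\,f(u')v(u)=(R_mR_q)(u-u')+o(1). \tag{11}$$

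The values $u'\notin I$ covered by this step form a set of measure at most $\bar\beta$. They contribute at most $C+o(1)$ in absolute value to the double integral.

*Step 3: contributions from the other groups.* Let $u\in I$ and $u'\in I+\ell_i$ with $i\notin B_1$. The $B_1$ factors of $f(u')$ are read later than all other factors of $f(u')v(u)$, by a gap that tends to infinity. We may therefore replace them by their means.

By (A2) and (A3), this turns $f_H(u')$ into $\nu_2(u'-\ell_2)$. It turns $f_G(u')$ into a linear combination, with bounded coefficients, of the $s_j(u'-\ell_j)$ with $j\notin B_1$. Each resulting term reads $\eta$ at a single time $u''$.

If $u''\le u-\Lambda_2/2$, the centered factor $m_1(u)$ is separated from the others by at least $\Lambda_2/2$. Otherwise the centered factor $q(u-\Lambda_2)$ is. In either case $\mathbb Ef(u')v(u)=o(1)$.

Since also $\mathbb Ev=o(1)$, equations (10) and (11) give

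$$\mathbb E\,X_IY\ge\alpha L-C-o(1).$$

*Step 4: conditioning.* By the Markov property, $\mathbb E[m_1(u)\mid\mathcal F_I]$ depends only on the values of $\eta$ at the endpoints of $I$. Its $L^1$ norm is thus at most $Ce^{-\gamma\operatorname{dist}(u,\partial I)}$, by (M). It is bounded, so its $L^2$ norm is at most $Ce^{-\gamma\operatorname{dist}(u,\partial I)/2}$.

Eventually $q(u-\Lambda_2)$ is $\mathcal F_I$-measurable for all $u\in I$, and hence $\|\mathbb E[Y\mid\mathcal F_I]\|_{L^2}\le C$. Lemma 1 gives $\|X_I\|_{L^2}\le C\sqrt L$. Therefore

$$\mathbb E\big[(X_I-\mathbb E[X_I\mid\mathcal F_I])\,Y\big]\ge\alpha L-C\sqrt L-o(1).$$

Fix $L$ so large that the right side eventually exceeds $\alpha L/2$. Since $|Y|\le CL$, the Cauchy–Schwarz inequality completes the proof. ∎

### 3.4 Lower Bound on the Deviation Probability

**Lemma 3.** *Fix a nondegenerate pair and $\kappa\ge1$. There are $c,C>0$ for which the following holds eventually. Let $T\ge C$, and let $w$ be a weight with $\int w\le\kappa T$ that equals one on an interval of length $T/2$. Then $X=\int w\,(f-\mathbb Ef)$ satisfies, for either sign,*

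$$\mathbb P\{\pm X\ge z\}\ge c\,e^{-Cz^2/T},\qquad0\le z\le cT. \tag{12}$$

*Proof.* Inside the interval where $w=1$, place open intervals of length $L$ on a grid of spacing $2L$. For a given $I$, the set $I^+$ meets the corresponding set of at most $2n^2$ grid intervals. A greedy choice therefore gives at least $cT$ intervals $I_j$ with disjoint sets $I_j^+$.

Let $\mathcal G$ be generated by $\eta$ outside $\bigcup_jI_j$. Given $\mathcal G$, the paths on the $I_j$ are independent, by the Markov property. No value $f(u)$ reads two of them. Thus $W=X-\mathbb E[X\mid\mathcal G]$ is conditionally a sum of independent, centered, uniformly bounded variables, with variance

$$V=\sum_j\operatorname{Var}(X_{I_j}\mid\mathcal G)\le CT.$$

Since $\mathcal G\subset\mathcal F_{I_j}$, Lemma 2 gives $\mathbb EV\ge cT$. Hence $V\ge cT$ with probability bounded below, for a smaller $c$. Lemma 1 gives $\mathbb EX^2\le CT$. By Chebyshev's inequality, there is an event in $\mathcal G$, of probability bounded below, on which

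$$cT\le V\le CT,\qquad|\mathbb E[X\mid\mathcal G]|\le C'\sqrt T.$$

We work on this event. Taylor expansion of each factor gives $\tau_0>0$ such that

$$e^{\tau^2V/4}\le\mathbb E[e^{\tau W}\mid\mathcal G]\le e^{\tau^2V},\qquad|\tau|\le2\tau_0.$$

For $0<\tau\le\tau_0$, the Paley–Zygmund inequality then yields

$$\mathbb P\Big\{W\ge\frac{\tau V}4-\frac{\ln2}\tau\ \Big|\ \mathcal G\Big\}\ge\frac14e^{-4\tau^2V}.$$

Take $\tau=8(z+C'\sqrt T)/V+3/\sqrt V$. This is at most $\tau_0$ when $T$ is large and $z/T$ is small, and it satisfies $9\le\tau^2V\le C(1+z^2/T)$. The threshold above is then at least $\tau V/8\ge z+C'\sqrt T$. This proves (12) for $X$, and the same argument applies to $-X$. ∎

### 3.5 Transfer to the Closed Loop

We prove parts (a) and (b). Let $\rho\le\min\{1,1/(2|H|)\}$ be a small constant, and let $\omega^{-1/2}\le\Delta\le\rho$. We construct an event $E$, determined by the dither on a bounded interval, that has probability at least $e^{-C\omega\Delta^2}$ and is incompatible with

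$$|\tilde\theta|,|\vartheta|\le\Delta,\qquad|\tilde\Gamma|\le\rho\qquad\text{on }[t,t+1]. \tag{13}$$

Under (13), $|\dot\Gamma|\le C$ and the output differs from $y_0$ by at most $C\Delta$. The matrix $Z=\Gamma^{-1}$ exists, satisfies $|Z-H|\le C\rho$, and obeys

$$\dot Z=\omega_r(\hat H-Z). \tag{14}$$

*Case 1: $(f_G,q_G)$ is degenerate.* Expanding (5) and using (M), (A2) and $\mathbb E\nu_2=0$, we find

$$\mathbb E\,\nu_2(u-\ell_2)y_0(u)=\mathbb E\,\nu_2(0)q_G(0)+o(1)=o(1).$$

By Lemma 1, the event

$$E=\Big\{\Big|\int_t^{t+1}N_{22}(t')y_0(\omega t')\,dt'\Big|\le\tfrac12|H_{22}|\Big\}$$

eventually has probability at least $1/2\ge e^{-\omega\Delta^2}$. Under (13), integration of (14) places the same integral within $C\rho$ of $H_{22}\neq0$. For small $\rho$, this excludes $E$.

*Case 2: $(f_G,q_G)$ is nondegenerate.* Put $G_0(t')=M(t')y_0(\omega t')$, which has mean zero by (A2). Fix a $C^2$ weight $\varphi$ supported in $[0,1]$ and equal to one on $[\frac14,\frac34]$. For $0<h\le1$, define

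$$\varphi_h(t')=\varphi\Big(\frac{t'-t}h\Big),\qquad J=\Big|\int\varphi_hG_0\Big|,\qquad J^*=\sup_{t\le t'\le t+h}\Big|\int_t^{t'}G_0\Big|.$$

Assume (13). Multiplying (4) by $\varphi_h$ and integrating by parts twice gives $|\int\varphi_h\Gamma G|\le C\Delta/h$. The same bound holds with $G_0$ in place of $G$.

The function $\varphi_h(\Gamma-\Gamma(t))$ has derivative bounded independently of $h$. Another integration by parts bounds its integral against $G_0$ by $ChJ^*$. Since $\Gamma(t)^{-1}$ is bounded,

$$J\le C_1(\Delta/h+hJ^*), \tag{15}$$

with $C_1\ge1$ independent of $h$ and $\rho$.

Now apply (12) to the first component of $G_0$, and (9) to all components, with $T=\omega h$. For $\omega h$ large, $\sqrt{h/\omega}\le\xi\le ch$ and $A\ge1$,

$$\mathbb P\{J\ge\xi\}\ge ce^{-C\omega\xi^2/h},\qquad\mathbb P\{J^*>A\xi\}\le Ce^{-cA^2\omega\xi^2/h}.$$

These constants do not depend on $h$. Fix $A$ so that the second bound is at most half the first. Then set

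$$h=\frac1{2AC_1},\qquad\xi=\frac{3C_1\Delta}h,\qquad E=\{J\ge\xi,\ J^*\le A\xi\}.$$

For small $\rho$, this $\xi$ lies in the permitted range, and $\mathbb P(E)\ge e^{-C\omega\Delta^2}$. On $E$, inequality (15) would give $\xi\le\xi/3+\xi/2$. Thus $E$ excludes (13), which proves (a).

For (b), take $\Delta=\rho$, with $\rho$ so small that $\mathbb P(E)\ge e^{-\gamma\omega/2}$. By (R), condition (13) almost surely fails on arbitrarily late intervals. ∎

### 3.6 A Floor on the Output Error

We prove (c), using only constants determined by the generator and $\omega_r$. The map, the amplitude and the other gains may therefore vary along the sequence of Section 3.2. The argument rests on the known fact that $\Gamma$ escapes when its inverse becomes singular; see [12] for the scalar case.

Define $Z$ by (14) with $Z(0)=\Gamma(0)^{-1}$. Then

$$\frac d{dt}(\Gamma Z-I)=-\omega_r\Gamma\hat H(\Gamma Z-I).$$

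Along a global solution, $Z$ is therefore invertible. Being symmetric and continuous, it stays negative definite. Hence $\zeta=a^2(Z_{11}+2Z_{12}+Z_{22})/|y^*|$ satisfies

$$\zeta<0,\qquad\dot\zeta+\omega_r\zeta=\omega_rf_H(\omega t)\,y/|y^*|.$$

Suppose that $|y-y^*|\le\varepsilon|y^*|$ for all large times, where $\varepsilon\le1$. Then $|\zeta|\le C$ for all large times.

For $h>0$, let $\psi(t')=\min\{1,e^{\omega_r(t'-t)}\}$ on $[t-h,t+1]$, and let $\psi=0$ elsewhere. Inside this interval $\omega_r\psi-\dot\psi\ge0$. For large $t$, it follows that

$$\int\psi\,(\dot\zeta+\omega_r\zeta)=\big[\psi\zeta\big]_{t-h}^{t+1}+\int_{t-h}^{t+1}(\omega_r\psi-\dot\psi)\,\zeta\le Ce^{-\omega_rh}.$$

Since $\int\psi\le1+1/\omega_r$, we obtain, for all large $t$,

$$\operatorname{sgn}(y^*)\int\psi(t')f_H(\omega t')\,dt'\le C_2\big(e^{-\omega_rh}+\varepsilon\big). \tag{16}$$

By (M), $\mathbb Ef_H=o(1)$. Apply Lemma 3 with $T=\omega$, $\kappa=1+1/\omega_r$ and $z=2\delta\omega$. For a small $\delta>0$ independent of $h$, the left side of (16) eventually exceeds $\delta$ with probability at least $ce^{-\gamma\omega/2}$.

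Choose $h$ and $\varepsilon$ so that the right side of (16) is below $\delta$. By (R), inequality (16) almost surely fails for arbitrarily large $t$. This completes the proof of Theorem 1. ∎

**Remark 1.** The phase $\eta_i=\omega\pi(1+\sin W^i_{\omega t})$ printed in [1] changes with $\omega$ in range as well as in speed, so it is not a fixed generator. The analogue of (c) follows directly for it. Let $\omega\ge1/4$, $y^*\ne0$ and $\Gamma(0)=\Gamma(0)^T<0$.

Brownian motion on the circle almost surely stays in any given arc during arbitrarily long and late intervals. Thus $\operatorname{sgn}(y^*)N_{11}$ exceeds a positive constant on such intervals. If $\limsup|y-y^*|<|y^*|$, equation (14) then drives $Z_{11}$ above zero, which is impossible for a global solution. Under these hypotheses, the event in the output estimate of [1, Theorem 1] has probability zero whenever its bound is below $|y^*|$.

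### 3.7 A Pathwise Estimate Independent of the Delays

The quantities $G-H\vartheta$ and $\hat H-H$ are polynomials of degree at most two in $\vartheta$. Denote their finitely many scalar coefficients by $F_j(t)$. These are bounded functions of the readings $(s_i,m_i,\nu_i)(\omega t-\ell_i)$. By (A2) and (A3), they have mean zero whenever the readings have the same joint law as with equal offsets. Define

$$\varepsilon(T)=\max_j\ \sup\Big\{\Big|\int_{t_1}^{t_2}F_j\Big|:\ 0\le t_1\le t_2\le T,\ t_2-t_1\le1\Big\}.$$

**Lemma 4.** *There are $r,\lambda,C>0$ with the following property. If the initial errors are at most $r$, as in Theorem 2, and $\varepsilon(T)\le r$, then the solution exists on $[0,T]$ and satisfies there*

$$|x(t)|\le Ce^{-\lambda t}|x(0)|+C\varepsilon(T).$$

*Proof.* Equations (3) can be written as $\dot{\tilde\theta}=U$ and

$$\begin{aligned}\dot U_i&=-c_iU_i-c_ik_i\tilde\theta_i-c_ik_i\big[\tilde\Gamma H\vartheta+\Gamma(G-H\vartheta)\big]_i,\\ \dot{\tilde\Gamma}&=-\omega_r\tilde\Gamma-\omega_r\tilde\Gamma H\tilde\Gamma-\omega_r\Gamma(\hat H-H)\Gamma.\end{aligned}$$

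This system has the form

$$\dot x=\mathsf Ax+R+\sum_jP_j(x,\vartheta)F_j,\qquad|R|\le C|x|\,(|x|+|\vartheta|),$$

where the $P_j$ are polynomials. The eigenvalues of $\mathsf A$ are $-\omega_r$ and the roots of $z^2+c_iz+c_ik_i$. Hence $|e^{\mathsf At}|\le Ce^{-2\lambda t}$ for some $\lambda>0$.

Let $r<r_1\le1$. As long as $|x|\le r_1$, we have $|\vartheta|\le\sqrt n\,r_1$, and both $\dot x$ and $\dot\vartheta$ are bounded. The functions $P_j(x(t),\vartheta(t))$ are then bounded and Lipschitz. Apply variation of constants, and integrate the $F_j$ terms by parts on successive unit intervals. This gives

$$|x(t)|\le C_3e^{-2\lambda t}|x(0)|+C_3r_1\int_0^te^{-2\lambda(t-t')}|x(t')|\,dt'+C_3\varepsilon(T),$$

with $C_3\ge1$ independent of $r_1$.

Choose $r_1\le\lambda/C_3$. Gronwall's inequality yields $|x(t)|\le C_3e^{-\lambda t}|x(0)|+2C_3\varepsilon(T)$. If $3C_3r<r_1$, the norm $|x|$ never reaches $r_1$, and the estimate holds on all of $[0,T]$. ∎

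For independent channels, the $F_j$ have mean zero at all offsets. Inequality (9) and a union bound over unit intervals give

$$\mathbb P\{\varepsilon(T)>\Delta\}\le C(1+T)e^{-c\omega\Delta^2}.$$

After rescaling $\Delta$ by a constant, Lemma 4 proves Theorem 2(b).

### 3.8 A Random Dither That Tolerates Bounded Skew

The construction uses de Bruijn cycles of order two [13]. Sequences of this kind also serve to balance carry-over effects in experimental design [14].

Let $\mathcal A=\{-1,0,1\}^n$ and $P=9^n$. A *circuit* is a sequence $z^0,z^1,\dots,z^P$ in $\mathcal A$, with $z^0=z^P=0$, in which $(z^{j-1},z^j)$ runs through every ordered pair exactly once. Circuits exist because the complete directed graph with loops is Eulerian.

For each cycle, independently draw a uniformly random circuit and a holding time $d$ uniform on $[\bar\sigma,2\bar\sigma]$. Let $s$ take the values $z^1,\dots,z^P$ in turn, each for time $d$, and put

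$$m_i=\tfrac32s_i,\qquad\nu_i=9s_i^2-6. \tag{17}$$

The Markov state consists of the circuit, the holding time and the time elapsed in the cycle. We use its stationary version.

*Admissibility.* Negation permutes the circuits, which gives (A2). The vector $s(0)$ is uniform on $\mathcal A$. Its coordinates are independent with $\mathbb Es_i^2=\mathbb Es_i^4=2/3$, which gives (A3).

For (A1), measure time in units of $P\bar\sigma$, so that cycle lengths are uniform on $[1,2]$. From any state, the current cycle ends by time 2. The total length of the next six cycles has a density bounded below on $[7,11]$. The start of the following cycle therefore has a density bounded below on $[9,11]$, uniformly in the initial state.

That cycle is drawn afresh. The law of the state at time 11 thus dominates a fixed multiple of the stationary law, which is uniform in the circuit and in the pair (length, elapsed time). This is Doeblin's condition, and (A1) follows.

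*Exact cancellation.* Shift time so that all offsets lie in $[0,\bar\sigma]$. Consider the instant $\tau\in[0,d)$ after the start of the $j$th hold in a cycle. Channel $i$ then reads $z^j_i$ if $\ell_i\le\tau$, and $z^{j-1}_i$ otherwise. This is also true for $j=1$, because the previous cycle ended by holding $0$ for at least $\bar\sigma$.

For fixed $\tau$, the division of the coordinates between $z^{j-1}$ and $z^j$ does not depend on $j$. Every ordered pair occurs once, so the vector of readings takes each value in $\mathcal A$ exactly $3^n$ times as $j$ runs through the cycle. Integrating over $\tau$ shows that every coefficient defined in Section 3.7 has integral zero over every cycle.

A cycle lasts at most $2P\bar\sigma/\omega$ in physical time. Hence $\varepsilon(T)\le C/\omega$ for all $T$, and Lemma 4 gives (6). The bounds (7) follow from $|S|\le\sqrt n\,a$ and (1). This completes the proof of Theorem 2. ∎

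## 4 Illustrative Example

We apply the theorems to the two-input problem of [1], for which

$$H=-\begin{pmatrix}2&2\\2&4\end{pmatrix},\qquad y^*=5.$$

Fix the amplitude and any positive gains, and start near the equilibrium with $\Gamma(0)$ symmetric. Use the generator (17), whose cycles here have 81 holds. For all sufficiently large $\omega$, the theorems give the following outcomes.

| Delays | Shifts | Skew | Almost sure behavior |
|---|---|---|---|
| $(100,100)$ | none | $0$ | (6) and (7) hold |
| $(50,100)$ | none | $50\omega$ | finite escape, or $\limsup\lvert y-5\rvert\ge5/C_0$ |
| $(50,100)$ | $(50\omega,0)$ | $0$ | (6) and (7) hold |

In the second row, the predictor and the demodulators use the exact delays. The constant $C_0$ there does not depend on $a$ or $\omega$, so neither a smaller amplitude nor a faster dither removes the floor.

In the third row, only the dither of the faster channel and its demodulators are postponed. No delay is added to the control signal.

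## 5 Conclusion

For quadratic maps and admissible dithers, the $O(1/\omega)$ residual stated in [1] is attainable exactly when the channels reach the map within $O(1/\omega)$ of one another. Otherwise the optimal rate in probability is $\omega^{-1/2}$, and the ultimate error almost surely has a floor. Independent channels fall in the second case at every skew.

The positive results hold for every filter pole $c_i>0$. Their frequency threshold and the radius of their guaranteed region of attraction do not depend on the delays.

**Future Directions:** The constants in Theorem 1 come from a compactness argument and are not explicit. Bounding them in terms of the mixing rate would help to treat generators that vary with $\omega$. The cycle length $9^n$ was not optimized. Demodulators that process the channels jointly, such as sliding least squares, lie outside (2) and are not covered by the lower bound.
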